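\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,braket}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks]{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Trunc}{\mathsf{T}}
\newcommand{\init}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\vin}{v_{\init}}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiterX{\ip}[2]{\langle}{\rangle}{#1,#2}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
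\numberwithin{equation}{section}

\title[The threshold of sparsity]{Ground state energy estimation and preparation\\ at the threshold of sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Chandra, Wang, and Zhang showed that the Guided Local Hamiltonian Problem with a sparse guiding state is classically tractable when the ground state has polynomially bounded $\ell_1$-norm. We determine how far such a sparsity assumption can be weakened for algorithms that query the columns of the Hamiltonian. Suppose the ground state has weight at most $\bar\tau(k)$ outside its $k$ largest amplitudes for all $k\geq2$, where $\bar\tau$ is any nonincreasing function. For overlap $\delta\leq1/2$ and relative error $\eps\leq1/32$, let $k_\star$ be the least $k$ with $\bar\tau(k)\leq\delta\sinh^2(\sqrt\eps\log k)$. We prove that, given enough qubits, $k_\star^{\Omega(1)}$ randomized queries are necessary. Conversely, a deterministic truncated Chebyshev iteration runs in time polynomial in $k_\star$ and the other parameters. In particular, if the overlap is constant and the ground state has Shannon entropy at most a constant $h\geq2$ in the computational basis, the query complexity is $\exp(\Theta(\eps^{-1/3}))$. For explicit $4$-local Hamiltonians at inverse polynomial error, tail weight $O(\delta\eps)$ is tractable, while increasing it by any fixed power of the number of qubits makes the problem at least as hard as factoring.
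\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%

The Guided Local Hamiltonian Problem (GLHP) asks for the ground state energy, or the ground state $\psi$, of an $n$-qubit Hamiltonian $H$. The input includes a guiding state whose squared overlap with $\psi$ is at least $\delta$. Quantum algorithms estimate the energy to error $\eps$ at a cost polynomial in $1/\delta$ and $\alpha/\eps$, where $\alpha$ is the energy scale of $H$ \cite{LT}.

Two conditions are known to let a classical algorithm do the same. Gharibian and Le Gall \cite{GL} treat large error. Chandra, Wang, and Zhang \cite{CWZ} allow small error and assume instead that $\norm\psi_1$ is polynomially bounded. Their algorithm is the truncated power method (TPM) of \cite{YZ,Kirby}. They ask whether Chebyshev polynomials can be combined with truncation, and whether an entropy can take the place of $\norm\psi_1$.

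In this work, we find the weakest bound on the decay of the amplitudes of $\psi$ that permits dequantization in the query model. Let $\tau_\psi(k)$ be the squared norm of $\psi$ outside its $k$ largest entries. Bounds on the support size, an $\ell_p$-norm with $p<2$, or the Shannon entropy all give bounds on this tail. For example, $\tau_\psi(k)\leq\norm\psi_1^2/k$. We show that the threshold is
\begin{equation}\label{eq:threshold}
 \tau_\psi(k)\leq\delta\,\sinh^2\bigl(\sqrt{\eps/\alpha}\,\log k\bigr).
\end{equation}
More precisely, take $\delta\leq1/2$ and $\eps\leq\alpha/32$, with $1/\delta$ and $\alpha/\eps$ polynomial in $n$. A promised upper bound on the function $\tau_\psi$, for $k\geq2$, admits a classical algorithm with polynomially many queries if and only if that bound meets \eqref{eq:threshold} at some polynomial $k$.

As in \cite{CWZ}, the guiding state is a list of $S\leq\poly(n)$ amplitudes. A query returns one column of $H$, which has at most $M\leq\poly(n)$ nonzero entries of total magnitude at most $\alpha$. This covers sums of $M$ Pauli terms with coefficient sum $\alpha$, and it is the only access to $H$ that TPM uses. Table~\ref{tab:results} lists some consequences.

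\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lc}
\toprule
Promise on the ground state & Classical cost (this work)\\
\midrule
None & $\exp\Theta\bigl(\sqrt{\alpha/\eps}\,\log(1/\delta)\bigr)$\\
Weight at most $\tau$ outside two basis states & $\exp\Theta\bigl(\sqrt{\alpha/\eps}\,\arsinh\sqrt{\tau/\delta}\bigr)$\\
Shannon entropy at most $h$, where $2\leq h\leq\delta\sqrt{\alpha/\eps}$ & $\exp\Theta\bigl((h\alpha/(\delta\eps))^{1/3}\bigr)$\\
$\norm\psi_p\leq R$, for fixed $1\leq p<2$ & $R^{2p/(2-p)}$ (optimal exponent)\\
\bottomrule
\end{tabular}
\vspace{6pt}
\caption{Cost of energy estimation, up to factors polynomial in $M$, $S$, $\alpha/\eps$, and $1/\delta$. The upper bounds are deterministic runtimes. The lower bounds count randomized column queries, and assume $M\geq5$, $\eps\leq\alpha/32$, $\delta\leq1/2$, and sufficiently many qubits.}
\label{tab:results}
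\end{table}

Three points help in reading these results.
\begin{enumerate}
\item The regimes of \cite{GL} and \cite{CWZ} are two ways of satisfying \eqref{eq:threshold}. Large error makes its right side large, and small $\ell_1$-norm makes its left side small. The Shannon entropy bound needs both effects. For constant $h$ and $\delta$, filtering alone gives the exponent $(\alpha/\eps)^{1/2}$ and truncation alone gives $\alpha/\eps$. The true exponent is $(\alpha/\eps)^{1/3}$.
\item The same threshold governs preparation of $\psi$ to fidelity $0.99$, with the spectral gap in place of $\eps$. We do not optimize polynomial factors, and under an $\ell_1$ promise those of \cite{CWZ} are better than ours.
\item The Hamiltonians in our query lower bound are sparse, but they are not short Pauli sums. For explicit $4$-local Hamiltonians at inverse polynomial error, Theorem~\ref{thm:explicit} locates the threshold at tail weight $\delta\eps/\alpha$ up to arbitrarily small powers of $n$, assuming that factoring is classically hard.
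\end{enumerate}

The closest earlier algorithmic result is due to Haj\l asz, Musco, Weare, and Webber \cite[Theorem 1]{HMWW}. They show that TPM converges when the tail is at most a small constant times $\delta$ times the relative spectral gap, and they expect a factor of the gap to be necessary in the worst case. Our lower bound shows that no classical query algorithm can improve this tolerance by more than a factor of order $\log^2k$, as long as the relative gap is $O(1/\log^2k)$. Our algorithm gains that factor, and for estimation it needs no gap. With no promise on $\psi$, Lanczos iteration gives the exponent in the first row of the table with base $M+1$ \cite[Proposition 1]{HMWW}. Le Gall \cite{LG} used sampling to obtain polynomial dependence on $1/\delta$ at constant relative error.

On the hardness side, GLHP remains BQP-hard when a sparse guiding state has overlap $1-1/\poly(n)$ \cite{Cade}, so some inverse polynomial tails were known to be too heavy. Ref.~\cite{SQD} gives conditional hardness for approximately sparse ground states, in a regime where the overlap may be much smaller than the sparsity tolerance. Query lower bounds for guided stoquastic Hamiltonians appear in \cite{HLS}. To our knowledge, matching bounds in terms of the tail or the Shannon entropy were not known.

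\subsection{Technical overview}

Take $\alpha=1$. Our hard ground states have two distinguished basis states. One is the guiding state, of weight $\delta$. The other has a hidden label $z$, and the answer is stored in the entries of $H$ next to it. The two are joined by a clock of $T$ sites that runs a quantum circuit for finding $z$. A classical algorithm needs $e^{\Omega(T)}$ queries to find $z$, so the task is to put as little weight on the clock as possible.

Let $\kappa$ be the coupling between the guiding state and the clock. In an eigenvector of energy $-\eps$, the clock amplitude starts at $\sqrt\delta\,\kappa$ with slope $\sqrt\delta\,\eps/\kappa$. The two contributions balance at $\kappa^2=\eps T$, where the clock has weight $O(\delta\eps T^2)$. Beyond $T=\eps^{-1/2}$ the amplitude grows exponentially. Both ranges are described by $\delta\sinh^2(O(\sqrt\eps\,T))$.

The algorithm meets the same function from the other side. A Chebyshev filter of degree $D$ either certifies that the energy is low, or multiplies the fidelity with $\psi$ by $\cosh^2(\sqrt\eps D)$. The fidelity then rises by at least $\delta\sinh^2(\sqrt\eps D)$. Truncation lowers it by $\tau_\psi(k)$, plus an error that we can make small. So the iteration progresses whenever the first quantity dominates the second. Truncating inside the filter as well keeps its cost at $e^{O(D)}$ rather than $M^D$.

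Several ingredients come from earlier work. The clock is that of Feynman and Kitaev \cite{KSV}, with nonuniform weights as in \cite{BC}. Montanaro and Shao \cite{MS} combined weighted clocks with Forrelation \cite{AA} to prove lower bounds for matrix functions. Storing an answer at an address that is hard to compute is the idea behind cheat sheets \cite{ABK}. Our circuit is a search version of iterated Forrelation, with the input distribution of Tal \cite{Tal}. Nearly linear lower bounds for its decision versions are due to \cite{BS,SSW}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Algorithm and main results}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Notation and setup}

We use natural logarithms. Let $H$ be a Hermitian matrix on $n$ qubits with least eigenvalue $E_0$. A \emph{column query} at a basis label $x$ returns the positions and values of the nonzero entries of $H\ket x$. There are at most $M$ of them, and their absolute values sum to at most $\alpha$. Hence $H$ has norm at most $\alpha$ on both $\ell_1$ and $\ell_2$.

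The guiding state $\vin$ is a unit vector with $S$ nonzero entries. All promises refer to one unit ground state $\psi$ with $\abs{\ip\psi\vin}^2\geq\delta$, and their parameters are known to the algorithm. \emph{Estimation} asks for a number within $\eps$ of $E_0$. In \emph{preparation}, the ground state is unique, the spectral gap is at least $\Delta$, and we ask for the entries of a unit vector $v$ with $\abs{\ip\psi v}^2\geq1-\eta$. Randomized algorithms must succeed with probability at least $2/3$.

Let $\Trunc_k$ keep the $k$ entries of largest magnitude and set the rest to zero. Define
\begin{equation}
 \tau_\psi(k)\coloneqq\norm{\psi-\Trunc_k(\psi)}_2^2,
 \qquad
 \Lambda_\eps(\tau)\coloneqq\sqrt{\frac\alpha\eps}\,\arsinh\sqrt{\frac\tau\delta}
 \leq\sqrt{\frac{\alpha\tau}{\eps\delta}}.
\end{equation}
Condition \eqref{eq:threshold} says that $\Lambda_\eps(\tau_\psi(k))\leq\log k$. Each entry of $x$ discarded by $\Trunc_k$ has magnitude at most $\norm x_pk^{-1/p}$, which gives the standard estimate
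\begin{equation}\label{eq:stechkin}
 \norm{x-\Trunc_k(x)}_2^2\leq\norm x_p^2\,k^{1-2/p},\qquad 1\leq p<2.
\end{equation}

\subsection{Algorithm}

Algorithm~\ref{alg} takes a trial energy $E$. Each round applies the Chebyshev recurrence with a generous cutoff $J$, and then compresses the result to $K$ entries. The flag records evidence that $E_0<E$.

\begin{algorithm}[htbp]
\caption{Truncated Chebyshev iteration}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $H$ with $\alpha=1$; $\vin$; $E\in[-1,1]$; $\omega\in(0,1)$; positive integers $k,D,L$.
\Statex \textbf{Output:} A flag and a unit vector.
\State $A\gets(1+E)I-H$;\quad $K\gets\max\{S,\lceil k/\omega^2\rceil\}$;\quad $J\gets\lceil KD^249^D/\omega^2\rceil$
\State $v_0\gets\vin$;\quad $\mathrm{flag}\gets0$
\For{$t=0,\ldots,L-1$}
 \State $w_0\gets v_t$;\quad $w_1\gets\Trunc_J(Aw_0)$
 \For{$j=1,\ldots,D-1$}
  \State $w_{j+1}\gets\Trunc_J(2Aw_j-w_{j-1})$
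 \EndFor
 \If{$w_D=0$} \Return $(\mathrm{flag},v_t)$ \EndIf
 \If{$\norm{w_D}_2>1+\omega$} $\mathrm{flag}\gets1$ \EndIf
 \State $v_{t+1}\gets\Trunc_K(w_D)/\norm{\Trunc_K(w_D)}_2$
\EndFor
\State \Return $(\mathrm{flag},w_D/\norm{w_D}_2)$
\end{algorithmic}
\end{algorithm}

\subsection{Main results}

\begin{theorem}[Query lower bound]\label{thm:lower}
For every $\gamma\in(0,1)$ there is a constant $C\geq2$ with the following property. Let $0<\eps\leq\alpha/32$, $0<\delta\leq1/2$, and $0<\tau\leq1$. Let $k$ be an integer with
\begin{equation}\label{eq:lower-hyp}
 C\leq k\leq2^{n-1},\qquad C\log k\leq\Lambda_\eps(\tau).
\end{equation}
Then there is a family of real $n$-qubit Hamiltonians with $M=5$ such that:
\begin{enumerate}
\item each has a unique ground state $\psi$ and spectral gap at least $\eps$;
\item $\psi$ has squared overlap $\delta$ with a fixed basis state $\vin$, and $\tau_\psi(2)\leq\tau$ and $\tau_\psi(k)=0$;
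\item estimation to error $\eps$, and preparation with $\eta=1/100$, each require more than $k^{1-\gamma}$ randomized column queries on this family.
\end{enumerate}
\end{theorem}

\begin{theorem}[Estimation and preparation]\label{thm:upper}
Suppose $\tau_\psi(k)\leq\tau$. For $0<\eps\leq\alpha$, estimation can be performed deterministically in
\begin{equation}\label{eq:upper-est}
 \widetilde O\bigl(M(S+k)\,e^{8\Lambda_\eps(\tau)}\bigr)\cdot\poly(\alpha/\eps,1/\delta)
\end{equation}
operations. For $0<\eta<1$, preparation can be performed deterministically in
\begin{equation}\label{eq:upper-prep}
 \widetilde O\bigl(M(S+k)\,e^{16\Lambda_\Delta(\tau)/\sqrt\eta}\bigr)\cdot\poly(\alpha/\Delta,1/\delta,1/\eta)
\end{equation}
operations.
\end{theorem}

Together, these theorems classify all tail bounds.

\begin{theorem}[The threshold]\label{thm:threshold}
Let $0<\eps\leq\alpha/32$, $0<\delta\leq1/2$, and $M\geq5$. For a nonincreasing function $\bar\tau\colon\{2,3,\ldots\}\to[0,1]$, define
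\begin{equation}
 k_\star\coloneqq\min\bigl\{k\geq2:\ \bar\tau(k)\leq\delta\sinh^2\bigl(\sqrt{\eps/\alpha}\,\log k\bigr)\bigr\}.
\end{equation}
Under the promise that $\tau_\psi(k)\leq\bar\tau(k)$ for all $k\geq2$, estimation can be performed in $\poly(k_\star,M,S,\alpha/\eps,1/\delta)$ operations. It requires $\min\{k_\star,2^n\}^{\Omega(1)}$ randomized column queries whenever this minimum exceeds an absolute constant. Both statements also hold for preparation with $\Delta=\eps$ and $\eta=1/100$. The implied constants do not depend on $\bar\tau$.
\end{theorem}

We prove these theorems in Sections~\ref{sec:lower}, \ref{sec:upper}, and \ref{sec:compare}, respectively.

\subsection{Sparse arithmetic cost}

We follow \cite{CWZ} in charging unit cost for arithmetic on amplitudes and for operations on basis labels. A column query costs $O(M)$. One step of the recurrence uses at most $J$ columns and takes $\widetilde O(MJ)$ operations, including sorting. The cost of Algorithm~\ref{alg} is therefore
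\begin{equation}\label{eq:cost}
 \widetilde O(MJDL)=\widetilde O\bigl(M(S+k)\,D^3\,49^D\,L\,\omega^{-4}\bigr).
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Query lower bound}\label{sec:lower}
%%%%%%%%%%%%%%%%%%%%%%%%%%%

The proof of Theorem~\ref{thm:lower} uses two lemmas. The first supplies a short circuit with an output label that is hard to find. The second places any such circuit in the tail of a ground state. In this section $N=2^m$, and $e_x$ for $x\in\{0,1\}^m$ is the standard basis of $\C^N$.

\subsection{Auxiliary estimates}

Let $Q$ be the $m$-qubit Hadamard transform. Given a diagonal sign matrix $Z$ and sign vectors $f=(f_0,\ldots,f_r)\in(\{\pm1\}^N)^{r+1}$, put
\begin{equation}\label{eq:circuit}
 W\coloneqq QZQ,\qquad
 U_f\coloneqq Q\diag(f_r)\,W\diag(f_{r-1})\,W\cdots W\diag(f_0)\,Q.
\end{equation}
The following lemma is proved in Appendix~\ref{app}.

\begin{lemma}[Hidden label]\label{lem:label}
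Fix $\gamma\in(0,1)$, and set $r\coloneqq\lceil5/\gamma\rceil$, $\theta\coloneqq\frac12(2/\pi)^r$, and $q\coloneqq\lfloor N^{1-\gamma/2}\rfloor$. For all sufficiently large $m$, there are a fixed $Z$ and a distribution of pairs $(f,z)$ such that:
\begin{enumerate}
\item $\ip{e_z}{U_fe_0}\geq\theta$ for every pair in its support;
\item an algorithm that reads at most $q$ entries of $f$ and lists at most $q$ labels includes $z$ in its list with probability at most $4q/(\theta N)$.
\end{enumerate}
\end{lemma}

\begin{definition}[Clock Hamiltonian]\label{def:clock}
Let $T\geq2$ and $0<\eps\leq1/4$, and let $U_1,\ldots,U_{T-1}$ be unitaries on $\C^N$. Consider basis states $\ket\init$, $\ket{t,x}$, and $\ket{\out,x}$, where $1\leq t\leq T$ and $x\in\{0,1\}^m$. For a vector $y$, write $y_t\in\C^N$ for its component at clock site $t$. Set $\kappa\coloneqq\min\{1,\sqrt{\eps T}\}$ and define $H_0\succeq0$ by
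\begin{equation}\label{eq:H0}
 \ip y{H_0y}=\norm{y_1-\kappa y_\init e_0}_2^2+\sum_{t=1}^{T-1}\norm{y_{t+1}-U_ty_t}_2^2.
\end{equation}
In particular, $H_0$ vanishes on the states $\ket{\out,x}$.
\end{definition}

\begin{lemma}[A clock of small weight]\label{lem:clock}
Suppose $\Phi\coloneqq\ip{e_z}{U_{T-1}\cdots U_1e_0}$ is real and $\Phi\geq\theta>0$. Let $\sigma\in\{\eps,4\eps\}$ and $0<\delta\leq1/2$, and suppose that
\begin{equation}
 \beta\coloneqq\delta\sinh^2(20\sqrt\eps\,T/\theta)\leq1.
\end{equation}
Then there are real numbers $g,V$ with $\abs g\leq3$ and $\abs V\leq4$ such that
\begin{equation}\label{eq:H}
 H\coloneqq H_0-g\bigl(\ket{T,z}\bra{\out,z}+\ket{\out,z}\bra{T,z}\bigr)+V\ket{\out,z}\bra{\out,z}
\end{equation}
has the simple eigenvalue $-\sigma$, and all its other eigenvalues are nonnegative. Its ground state $\psi$ has amplitude $\sqrt\delta$ on $\ket\init$ and amplitude at least $1/2$ on $\ket{\out,z}$. The rest of $\psi$ lies on the clock sites and has squared norm at most $\beta/4$.

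If $\Phi=1$, then $\psi_1$ is a multiple of $e_0$, $\psi_T$ is a multiple of $e_z$, and $g,V$ are explicit functions of $T,\eps,\sigma,\delta$ alone.
\end{lemma}

\begin{proof}
We first solve the eigenvalue equation away from $\ket{T,z}$. We then bound the weight of the solution and choose $g,V$ to complete it to an eigenvector.

\emph{Solving along the clock.} Define $\mu>0$ by $2\cosh\mu=2+\sigma$, so that $\mu\leq\sqrt\sigma\leq2\sqrt\eps$. The sequence
\begin{equation}\label{eq:a}
 a_t\coloneqq\kappa\,\frac{\cosh(\mu(t-1/2))}{\cosh(\mu/2)}+\frac\sigma\kappa\,\frac{\sinh(\mu t)}{\sinh\mu},\qquad t\geq0,
\end{equation}
is increasing. It satisfies $a_0=\kappa$, $a_1=\kappa+\sigma/\kappa$, and $a_{t+1}=(2+\sigma)a_t-a_{t-1}$. Let $b_t$ be the positive multiple of $\sinh(\mu t)$ with $b_{T+1}-b_T=a_{T+1}-a_T$. The difference $a_t-b_t$ obeys the same recurrence and takes equal values at $T$ and $T+1$. It is therefore a multiple of $\cosh(\mu(T+1/2-t))$. Since $a_0-b_0=\kappa>0$, we get $0\leq b_t\leq a_t$.

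Let $R_t\coloneqq U_{t-1}\cdots U_1$, with $R_1=I$. Write $R_T^\dagger e_z=\Phi(e_0+u)$, where $u\perp e_0$ and $1+\norm u_2^2=\Phi^{-2}$. Define a vector $y$, vanishing on all states $\ket{\out,x}$, by
\begin{equation}
 y_\init\coloneqq1,\qquad y_t\coloneqq R_t(a_te_0+b_tu).
\end{equation}
The component of $(H_0+\sigma I)y$ on $\ket\init$ is $\kappa^2-\kappa a_1+\sigma=0$. Its components at sites $1\leq t<T$ vanish by the recurrence, using $a_0=\kappa$ and $b_0=0$ when $t=1$. At site $T$ it equals
\begin{equation}\label{eq:last-site}
 (1+\sigma)y_T-U_{T-1}y_{T-1}=(a_{T+1}-a_T)R_T(e_0+u)=\frac{a_{T+1}-a_T}{\Phi}\,e_z.
\end{equation}

\emph{Bounding the weight.} Set $s\coloneqq\sqrt\eps\,T$. By \eqref{eq:a} and $\kappa^2\leq\eps T$, for $t\leq T$ we have
\[
 a_t\leq(\kappa+\sigma T/\kappa)e^{\mu T}\leq5\eps Te^{2s}/\kappa.
\]
Also $\eps T/\kappa^2=\max\{1,\eps T\}\leq\max\{1,s^2\}\leq e^{2s}$. Hence
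\begin{equation}\label{eq:weight}
 \sum_{t=1}^T\norm{y_t}_2^2\leq\frac1{\theta^2}\sum_{t=1}^Ta_t^2
 \leq\frac{25s^2e^{6s}}{\theta^2}\leq\frac14\sinh^2(20s/\theta).
\end{equation}
The last step uses $\sinh(2w)\geq we^w$ with $w=10s/\theta\geq3s$.

\emph{Completing the eigenvector.} Let $\phi\coloneqq\sqrt\delta\,y$. Its weight on the clock is at most $\beta/4\leq1/4$, so $\norm\phi_2^2\leq3/4$. Put $d\coloneqq(1-\norm\phi_2^2)^{1/2}\geq1/2$. By \eqref{eq:last-site}, we have $(H_0+\sigma I)\phi=\nu\ket{T,z}$ for a real $\nu$ with
\[
 \abs\nu\leq2\norm{\phi_T}_2+\norm{\phi_{T-1}}_2\leq3/2.
\]
The entry $\phi_{T,z}=\sqrt\delta\,\Phi(a_T+b_T\norm u_2^2)$ is real and has magnitude at most $1/2$. Set
\begin{equation}
 g\coloneqq\nu/d,\qquad V\coloneqq-\sigma+g\phi_{T,z}/d,\qquad\psi\coloneqq\phi+d\ket{\out,z}.
\end{equation}
Then $\abs g\leq3$ and $\abs V\leq4$, and substitution into \eqref{eq:H} gives $H\psi=-\sigma\psi$.

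On the hyperplane orthogonal to $\ket{\out,z}$, the quadratic forms of $H$ and $H_0$ agree. By the min-max principle, the second smallest eigenvalue of $H$ is nonnegative. Finally, if $\Phi=1$ then $u=0$, which gives the last assertion.
\end{proof}

\subsection{Proof of the lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Rescale energies so that $\alpha=8$ and $\eps\leq1/4$. Take $r$ and $\theta$ from Lemma~\ref{lem:label}. The circuit \eqref{eq:circuit} is a product of $T-1$ gates, where $T=(2r+2)(m+1)$. Each gate is a one-qubit Hadamard gate or a diagonal sign matrix. Choose the largest $m$ with $TN+2\leq k$. For $C$ sufficiently large in terms of $\gamma$, we have
\[
 N=\Omega_\gamma(k/\log k),\qquad T\leq6(r+1)\log k,\qquad 2k^{1-\gamma}+9\leq q,\qquad\frac{4q}{\theta N}<\frac16.
\]
We also take $C\geq360(r+1)/\theta$. Then \eqref{eq:lower-hyp} gives
\[
 20\sqrt\eps\,T/\theta\leq C\sqrt{\eps/\alpha}\,\log k\leq\arsinh\sqrt{\tau/\delta},
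\]
so $\beta\leq\tau\leq1$.

Our family consists of the Hamiltonians \eqref{eq:H}, for $(f,z)$ as in Lemma~\ref{lem:label} and $\sigma\in\{\eps,4\eps\}$. The guiding state is $\ket\init$. The dimension is $1+(T+1)N\leq2k\leq2^n$, and we pad with zero rows and columns. Every column has at most five nonzero entries. The absolute column sums are at most $7$ in columns $(T,z)$ and $(\out,z)$, and at most $2+2\sqrt2$ elsewhere. The ground state has at most $TN+2\leq k$ nonzero entries. So Lemma~\ref{lem:clock} gives assertions (1) and (2).

Now consider an algorithm making at most $k^{1-\gamma}$ queries. Draw $(f,z)$ as in Lemma~\ref{lem:label}, and independently draw $\sigma$ uniformly. Run the algorithm on $H_0$, with the same query limit, and list every $x$ for which it queries $(T,x)$ or $(\out,x)$. Each column of $H_0$ is determined by at most two entries of $f$. By Lemma~\ref{lem:label}, the list contains $z$ with probability less than $1/6$. When it does not, the runs on $H$ and $H_0$ with the same random choices are identical.

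The matrix $H_0$ is independent of $\sigma$, and no number is within $\eps$ of both $-\eps$ and $-4\eps$. An estimation algorithm thus succeeds with probability less than $1/2+1/6=2/3$.

For preparation, add to the list every $x$ such that the output of the run on $H_0$ has magnitude greater than $1/3$ at $(\out,x)$. This adds at most nine labels. A correct output is within distance $1/6$ of $\psi$ up to a phase, so its entry at $(\out,z)$ has magnitude greater than $1/3$. Success on $H$ therefore forces $z$ into the list, which happens with probability less than $1/6$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Ground state energy estimation and preparation}\label{sec:upper}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We now prove Theorem~\ref{thm:upper}. Rescale so that $\alpha=1$, and assume $\tau_\psi(k)\leq\tau$. One quantity measures progress in both tasks.

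\begin{definition}[Progress measure]
For $x\neq0$, let $F(x)\coloneqq\abs{\ip\psi x}^2/\norm x_2^2$.
\end{definition}

\subsection{Auxiliary estimates}

Let $p_D$ be the Chebyshev polynomial of the first kind of degree $D$. Set $B\coloneqq p_D(A)$, where $A=(1+E)I-H$. An eigenvalue of $H$ in $[E,1]$ corresponds to an eigenvalue of $A$ in $[-1,1]$, and hence to an eigenvalue of $B$ of magnitude at most one. For $0<\eps\leq1$ we have $\cosh\sqrt\eps\leq1+\eps$. So if $E_0\leq E-\eps$, then
\begin{equation}\label{eq:gain}
 B\psi=G\psi,\qquad G^2\geq\cosh^2(D\sqrt\eps)=1+\xi,\qquad\xi\coloneqq\sinh^2(D\sqrt\eps)\geq\eps.
\end{equation}

\begin{lemma}[Filtering]\label{lem:filter}
In every round of Algorithm~\ref{alg}, $\norm{w_D-Bv_t}_2\leq\omega$.
\end{lemma}

\begin{proof}
The matrix $A$ has norm at most $3$ on $\ell_1$ and on $\ell_2$, and $\norm{v_t}_1\leq\sqrt K$. By induction, $w_j$ has $\ell_1$-norm at most $7^j\sqrt K$, both before and after truncation. By \eqref{eq:stechkin}, its truncation causes an $\ell_2$ error of at most $7^j\sqrt{K/J}$. The errors $d_j\coloneqq\norm{w_j-p_j(A)v_t}_2$ therefore satisfy $d_0=0$, $d_1\leq7\sqrt{K/J}$, and
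\[
 d_{j+1}\leq6d_j+d_{j-1}+7^{j+1}\sqrt{K/J}.
\]
Induction gives $d_j\leq j7^j\sqrt{K/J}$, and the choice of $J$ gives $d_D\leq\omega$.
\end{proof}

The next lemma accounts for the normalization after truncation. This is why the loss is $\tau$ rather than $\sqrt\tau$.

\begin{lemma}[Truncation]\label{lem:trunc}
For $y\neq0$ and $K\geq k$, we have $F(\Trunc_K(y))\geq F(y)-\tau-3\sqrt{k/K}$.
\end{lemma}

\begin{proof}
Assume $\norm y_2=1$. Write $x\coloneqq\Trunc_K(y)$, $w\coloneqq y-x$, and $\rho\coloneqq\sqrt{k/K}$. We have $\norm w_\infty\leq\norm x_2/\sqrt K$ and $\norm{\Trunc_k(\psi)}_1\leq\sqrt k$. Splitting $\psi$ into $\Trunc_k(\psi)$ and its tail gives $\abs{\ip\psi w}\leq\rho\norm x_2+\sqrt\tau\norm w_2$. Thus
\[
 \sqrt{F(y)}\leq\bigl(\sqrt{F(x)}+\rho\bigr)\norm x_2+\sqrt\tau\,\norm w_2.
\]
Since $\norm x_2^2+\norm w_2^2=1$, Cauchy--Schwarz yields $F(y)\leq(\sqrt{F(x)}+\rho)^2+\tau\leq F(x)+3\rho+\tau$.
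\end{proof}

\begin{lemma}[One round]\label{lem:round}
Suppose $E\geq E_0$, $\omega<\sqrt\delta$, and $F(v_t)\geq\delta$. Then $w_D\neq0$ in round $t$, and
\[
 F(w_D)\geq F(Bv_t)-\omega/\sqrt\delta,\qquad F(v_{t+1})\geq F(Bv_t)-\tau-4\omega/\sqrt\delta.
\]
\end{lemma}

\begin{proof}
The eigenvalue of $B$ on $\psi$ is at least one, so $\norm{Bv_t}_2\geq\sqrt\delta$. By Lemma~\ref{lem:filter}, $w_D\neq0$, and the sine of the angle between the lines spanned by $w_D$ and $Bv_t$ is at most $\omega/\sqrt\delta$. This sine is the trace distance between the two states, so it bounds the change in $F$. The second inequality follows from Lemma~\ref{lem:trunc} and $\sqrt{k/K}\leq\omega$.
\end{proof}

\subsection{Correctness proof}

For a parameter $\zeta\in(0,1]$ specified below, we use
\begin{equation}\label{eq:params}
 \omega\coloneqq\zeta\delta^{3/2}/48,\qquad L\coloneqq\lceil4/(\zeta\delta)\rceil+1.
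\end{equation}
We also use that $\sinh(cx)\geq c\sinh x$ for $c\geq1$ and $x\geq0$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}, estimation]
Take $\zeta=\eps$ and $D=\lfloor2\Lambda_\eps(\tau)\rfloor+1$. Then $\xi\geq\zeta$ and $\xi\geq4\tau/\delta$. If $E_0\geq E$, then $\norm B\leq1$, and by Lemma~\ref{lem:filter} the flag is never raised.

Suppose that $E_0\leq E-\eps$ and that the flag is never raised. Then $\norm{Bv_t}_2\leq1+2\omega$ in every round, so \eqref{eq:gain} gives
\[
 (1+\xi)F(v_t)\leq(1+2\omega)^2F(Bv_t)\leq F(Bv_t)+8\omega.
\]
Whenever $F(v_t)\geq\delta$, Lemma~\ref{lem:round} shows that the round is completed and that
\[
 F(v_{t+1})\geq F(v_t)+\xi\delta-\tau-12\omega/\sqrt\delta\geq F(v_t)+\zeta\delta/4.
\]
By induction $F(v_L)>1$, which is impossible.

Thus flag $1$ implies $E_0<E$, and flag $0$ implies $E_0>E-\eps$. Run the algorithm at every point of $(-1+\eps\mathbb Z)\cap[-1,1]$, and output the largest $E$ that returns flag $0$. The point $-1$ always does. The next point $E+\eps$ either returns flag $1$ or exceeds $1$, so $\abs{E-E_0}<\eps$. The runtime \eqref{eq:upper-est} follows from \eqref{eq:cost} and $49^2<e^8$.
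\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}, preparation]
Estimate $E_0$ to error $\Delta/4$ and add $3\Delta/4$. This gives $E\in[E_0+\Delta/2,E_0+\Delta]\subseteq[-1,1]$. Set
\[
 \eps\coloneqq\Delta/2,\qquad D\coloneqq\lfloor2\Lambda_\eps(\tau)/\sqrt\eta\rfloor+1,\qquad\xi'\coloneqq\eta\xi/2,\qquad\zeta\coloneqq\eta\eps/2.
\]
Then $\xi'\geq\zeta$ and $\xi'\geq2\tau/\delta$. The matrix $B$ satisfies \eqref{eq:gain} and is a contraction on $\psi^\perp$. For $F(v)>0$ it follows that $F(Bv)(1-F(v))\geq(1+\xi)F(v)(1-F(Bv))$. This rearranges to $F(Bv)-F(v)\geq\xi F(v)(1-F(Bv))$, and so
\begin{equation}\label{eq:prep-gain}
 F(Bv)\geq(1+\xi')\min\{F(v),F_\star\},\qquad F_\star\coloneqq\frac{1-\eta/2}{1+\xi'}.
\end{equation}

If $F_\star\leq\delta$, run a single round, so that $L=1$. Otherwise take $L$ from \eqref{eq:params}. In this case, \eqref{eq:prep-gain} and Lemma~\ref{lem:round} show that $F(v_t)\geq\delta$ implies
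\[
 F(v_{t+1})\geq\min\{F(v_t),F_\star\}+\xi'\delta-\tau-4\omega/\sqrt\delta\geq\min\{F(v_t),F_\star\}+\zeta\delta/4.
\]
In both cases $F(v_{L-1})\geq\max\{\delta,F_\star\}$. By \eqref{eq:prep-gain} and Lemma~\ref{lem:round}, the output has fidelity at least $1-\eta/2-\omega/\sqrt\delta\geq1-\eta$. Adding \eqref{eq:cost} to the cost of the initial estimate gives \eqref{eq:upper-prep}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Comparing the upper and lower bounds}\label{sec:compare}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Unless stated otherwise, $C$ is the constant of Theorem~\ref{thm:lower} for $\gamma=1/2$. The second row of Table~\ref{tab:results} follows from Theorem~\ref{thm:upper} with $k=2$ and Theorem~\ref{thm:lower} with $k=\lfloor e^{\Lambda_\eps(\tau)/C}\rfloor$. The first row is the case $\tau=1$.

\subsection{Arbitrary tail bounds}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
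By definition, $\Lambda_\eps(\bar\tau(k_\star))\leq\log k_\star$. Theorem~\ref{thm:upper} with $k=k_\star$ gives both upper bounds.

For the lower bounds, let $\tau\coloneqq\bar\tau(k_\star-1)$. Minimality of $k_\star$ gives $\Lambda_\eps(\tau)>\log(k_\star-1)$. So Theorem~\ref{thm:lower} applies with
\[
 k\coloneqq\bigl\lfloor\min\{k_\star-1,2^{n-1}\}^{1/C}\bigr\rfloor,
\]
once this number is at least $C$. Its ground states satisfy $\tau_\psi(j)\leq\tau\leq\bar\tau(j)$ for $2\leq j<k_\star$, and $\tau_\psi(j)=0$ for $j\geq k_\star$. They obey the promise, and both tasks require more than $\sqrt k$ queries.
\end{proof}

\subsection{Shannon entropy and \texorpdfstring{$\ell_p$}{lp}-norms}

The Shannon entropy of $\psi$ is $h(\psi)\coloneqq-\sum_x\abs{\psi_x}^2\log\abs{\psi_x}^2$. If $\psi$ has at most $k$ nonzero entries, then grouping all but its two largest entries gives
\begin{equation}\label{eq:entropy}
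 h(\psi)\leq\log3+\tau_\psi(2)\log k.
\end{equation}

\begin{corollary}[Shannon entropy]\label{cor:shannon}
Let $h\geq2$, $0<\eps\leq\alpha/32$, $0<\delta\leq1/2$, and $M\geq5$. Set $X\coloneqq(h\alpha/(\delta\eps))^{1/3}$. Under the promise $h(\psi)\leq h$, estimation can be performed in $\widetilde O(MS)\,e^{O(X)}$ operations. If $h\leq\delta\sqrt{\alpha/\eps}$, $n\geq X$, and $X$ exceeds an absolute constant, then it requires $e^{\Omega(X)}$ randomized column queries.
\end{corollary}

\begin{proof}
The $j$th largest value of $\abs{\psi_x}^2$ is at most $1/j$, so $\tau_\psi(k)\log k\leq h$. Apply Theorem~\ref{thm:upper} with $k=\lceil e^X\rceil$ and $\tau=h/X$, for which $\Lambda_\eps(\tau)\leq X$. The factor $\poly(\alpha/\eps,1/\delta)$ is polynomial in $X$.

For the lower bound, take $\tau=h/(4X)$. The assumption on $h$ says that $X^2\leq\alpha/\eps$, so $\tau/\delta=X^2\eps/(4\alpha)\leq1/4$. Since $\arsinh y\geq y/2$ on $[0,1]$, we get $\Lambda_\eps(\tau)\geq X/4$. Apply Theorem~\ref{thm:lower} with $k=\lfloor e^{X/(4C)}\rfloor$. By \eqref{eq:entropy}, its ground states have entropy at most $\log3+h/4\leq h$.
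\end{proof}

\begin{corollary}[$\ell_p$-norms]
Fix $1\leq p<2$. Under the promise $\norm\psi_p\leq R$, estimation can be performed in $\widetilde O(R^{2p/(2-p)})\cdot\poly(M,S,\alpha/\eps,1/\delta)$ operations. For no constant $b<2p/(2-p)$ do $R^b\cdot\poly(n,M,S,\alpha/\eps,1/\delta)$ randomized column queries suffice.
\end{corollary}

\begin{proof}
By \eqref{eq:stechkin}, the choice $k=\lceil(R^2\alpha/(\delta\eps))^{p/(2-p)}\rceil$ gives $\tau_\psi(k)\leq\delta\eps/\alpha$. Since $\Lambda_\eps(\delta\eps/\alpha)\leq1$, Theorem~\ref{thm:upper} gives the upper bound.

For the lower bound, fix $\gamma$ and its constant $C$. For large $k$, apply Theorem~\ref{thm:lower} with $\delta=1/2$, $\tau=1$, $\alpha/\eps=(C\log k)^2$, and $n=\lceil\log_2(2k)\rceil$. The ground states satisfy $\norm\psi_p\leq R\coloneqq k^{1/p-1/2}$, and all other parameters are polylogarithmic in $k$. The number of queries exceeds $R^{(1-\gamma)2p/(2-p)}$, and $\gamma$ is arbitrary.
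\end{proof}

\subsection{Explicit local Hamiltonians}

We return to the input model of \cite{CWZ}. Here $H$ is an explicit Pauli sum, and $\alpha$ is the sum of the absolute values of its coefficients.

\begin{theorem}\label{thm:explicit}
Fix $a>0$ and $b,c\geq0$. Consider estimation for $4$-local Hamiltonians on $n$ qubits, with a basis state as the guiding state and with
\[
 \eps=\alpha n^{-a},\qquad\delta=n^{-b}/4,\qquad\tau_\psi(2)\leq n^{-c}.
\]
If $c\geq a+b$, then $\poly(n)$ operations suffice. If $c<a+b$, then integer factoring reduces to this problem in polynomial time.
\end{theorem}

\begin{proof}
If $c\geq a+b$, then $\Lambda_\eps(n^{-c})\leq2$ and Theorem~\ref{thm:upper} applies. Assume from now on that $c<a+b$.

\emph{The circuit.} The prime factorization of an $\ell$-bit integer is unique and can be verified in polynomial time \cite{AKS}. We can therefore construct a $3$-CNF formula on $m=\poly(\ell)$ variables whose unique satisfying assignment $z$ contains the factorization. Shor's algorithm \cite{Shor}, with amplification and uncomputation, gives a circuit $U=U_{T-1}\cdots U_1$ of $\poly(\ell)$ two-qubit gates with $\norm{Ue_0-e_z}_2\leq2^{-\ell}$. Here the ancillas are included among the variables, and unit clauses force them to zero. It suffices to learn any given bit $z_i$. We first assume that $Ue_0=e_z$ exactly.

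\emph{The Hamiltonian.} Apply Lemma~\ref{lem:clock} with $\theta=1$, overlap $2\delta$, and an error parameter $\eps'$ chosen below. Let $(g_0,V_0)$ and $(g_1,V_1)$ be the coefficients it gives for $\sigma=\eps'$ and $\sigma=4\eps'$. They do not depend on $z$. Give the site $\init$ a full register $\C^N$, like the other sites, and consider the quadratic form
\begin{align}
 &\sum_x\abs x\,\abs{y_{\init,x}}^2+\norm{y_1-\kappa y_\init}_2^2+\sum_{t=1}^{T-1}\norm{y_{t+1}-U_ty_t}_2^2\label{eq:local1}\\
 &\qquad+\sum_x\Bigl[\bigl(V_{x_i}+(9T+13)\,\mathrm{viol}(x)\bigr)\abs{y_{\out,x}}^2-2g_{x_i}\operatorname{Re}\bigl(\overline{y_{T,x}}\,y_{\out,x}\bigr)\Bigr].\label{eq:local2}
\end{align}
Here $\abs x$ is the Hamming weight and $\mathrm{viol}(x)$ counts violated clauses.

Take the vector $\psi$ of Lemma~\ref{lem:clock} for $\sigma=4^{z_i}\eps'$, identifying $\ket\init$ with $\ket{\init,0}$. Since $\psi_1$ is a multiple of $e_0$ and $\psi_T$ is a multiple of $e_z$, the additional matrix entries do not act on it. It remains an eigenvector with eigenvalue $-\sigma$.

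We claim that the form is nonnegative when $y_{\out,z}=0$. Let $Y$ be the norm of the part of $y_T$ orthogonal to $e_z$. Projecting each $y_t$ orthogonally to $U_{t-1}\cdots U_1e_0$ and using the triangle inequality gives
\[
 Y\leq\Bigl(\sum_{x\neq0}\abs{y_{\init,x}}^2\Bigr)^{1/2}+\norm{y_1-\kappa y_\init}_2+\sum_{t=1}^{T-1}\norm{y_{t+1}-U_ty_t}_2.
\]
So \eqref{eq:local1} is at least $Y^2/(T+1)$. For $x\neq z$, the coefficient of $\abs{y_{\out,x}}^2$ is at least $9(T+1)$. Completing squares and using $\abs{g_{x_i}}\leq3$ shows that \eqref{eq:local2} is at least $-Y^2/(T+1)$. This proves the claim, so all other eigenvalues are nonnegative.

Encode the $T+2$ sites by the strings of Hamming weight one on $T+2$ clock qubits. The form becomes a sum of $4$-local terms that conserve the Hamming weight $\widehat w$ of the clock. Add $P(\widehat w-1)^2$, where $P=\poly(\ell)$ bounds the norm of this sum. The other weight sectors then have nonnegative energy. Pad to $n$ qubits, with a term $n^{-1}\ket1\bra1$ on each new qubit.

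\emph{The parameters.} Since $\kappa$, $g_j$, and $V_j$ are bounded by absolute constants, $\alpha\leq p(\ell)$ for a polynomial $p$ independent of $n$, $\eps'$, and $\delta$. Set $\eps'\coloneqq p(\ell)n^{-a}$, and let $n$ be a sufficiently large polynomial in $\ell$. Then $20\sqrt{\eps'}\,T\leq1$ and
\[
 \beta=O(\delta\eps'T^2)\leq\poly(\ell)\,n^{-a-b}\leq n^{-c}.
\]
So Lemma~\ref{lem:clock} applies. The ground state has overlap $2\delta$ and satisfies $\tau_\psi(2)\leq n^{-c}/4$. The gap is at least $\min\{\eps',1/n\}$. As $\eps\leq\eps'$, an estimate of $E_0=-4^{z_i}\eps'$ reveals $z_i$.

Finally, the actual circuit can be made exact by multiplying its last gate by a unitary within $O(2^{-\ell})$ of the identity. This unitary is used only in the analysis. Omitting it, and rounding the coefficients, changes the Hamiltonian by $O(2^{-\ell})$ in norm. Since the gap is $1/\poly(\ell)$, the ground state and its energy change by at most $2^{-\ell}\poly(\ell)$. For large $\ell$, both promises still hold and the estimate still determines $z_i$.
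\end{proof}

One should not expect BQP-hardness throughout this range. When $c>a$, the normalized vector $\Trunc_2(\psi)$ has energy at most $E_0+2\alpha n^{-c}=E_0+o(\eps)$, so low energy has a classical witness.

%%%%%%%%%%%%%%%%%%%%
\section{Discussion}
%%%%%%%%%%%%%%%%%%%%

We have classified, up to polynomial factors, the tail bounds that make guided ground state problems classically tractable with column queries. The lower bounds also bear on the question in \cite{CWZ} about entanglement. The von Neumann entropy of a reduced state is at most the Shannon entropy of its diagonal, which is at most $h(\psi)$. With $h=2$ and $\delta=1/2$, the instances of Corollary~\ref{cor:shannon} therefore have entanglement entropy at most $2$ across every cut, and still need $\exp(\Omega((\alpha/\eps)^{1/3}))$ queries. By \eqref{eq:entropy}, the factoring instances of Theorem~\ref{thm:explicit} with $c=1<a+b$ obey the same entropy bound. So a bound on von Neumann entanglement entropy alone does not dequantize GLHP, unless factoring is classically easy. These Hamiltonians are not geometrically local.

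Some questions remain. We have not determined the constant in the exponent $\Theta(\Lambda_\eps)$, or the best dependence of preparation on $\eta$. For explicit Pauli sums at inverse polynomial error, our algorithm handles tails of size $O(\delta(\eps/\alpha)\log^2n)$, while Theorem~\ref{thm:explicit} gives hardness from $\delta(\eps/\alpha)n^{\Omega(1)}$. We do not know whether the factor $\log^2n$, which is optimal for column queries, is also optimal for local Hamiltonians.

\appendix

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of the hidden label lemma}\label{app}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We use two published inequalities. The first is due to Rudelson and Vershynin \cite[Section 3]{RV}. For vectors $x_1,\ldots,x_N\in\{\pm1\}^N$, independent uniform signs $s_i$, and $2\leq q\leq N$,
\begin{equation}\label{eq:RV}
 \mathbb E\max_{\abs I\leq q}\Bigl\|\sum_is_i(x_ix_i^{\top})_{I,I}\Bigr\|
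 \leq C_0\sqrt q\,\log^2N\,\max_{\abs I\leq q}\Bigl\|\sum_i(x_ix_i^{\top})_{I,I}\Bigr\|^{1/2}.
\end{equation}
Here $C_0$ is an absolute constant, and the subscript selects a principal submatrix.

The second is Gaussian hypercontractivity \cite{Nelson}. Let $X,Y$ be jointly Gaussian vectors, each standard, whose cross-covariance matrix has operator norm at most $\rho\in(0,1]$. Then, for $\lambda>0$ and bounded measurable $u$,
\begin{equation}\label{eq:nelson}
 \bigl\|\mathbb E[u(X)\mid Y]\bigr\|_{L^{1+\lambda/\rho^2}}\leq\norm{u(X)}_{L^{1+\lambda}}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:label}]
Apply \eqref{eq:RV} to the columns $x_i$ of $\sqrt N\,Q$. The sum $\sum_ix_ix_i^\top$ is $N$ times the identity. Hence there is a choice of $Z=\diag(s)$ for which the orthogonal matrix $W=QZQ=N^{-1}\sum_is_ix_ix_i^\top$ satisfies
\begin{equation}\label{eq:uncertainty}
 \max_{\abs I\leq q}\norm{W_{I,I}}\leq C_0\sqrt{q/N}\,\log^2N\leq\rho\coloneqq N^{-\gamma/5}
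\end{equation}
for large $N$. The rest of the proof has three parts.

\emph{The distribution.} Following \cite{Tal}, take independent standard Gaussian vectors $X_1,\ldots,X_r\in\mathbb R^N$, and let $Y_j\coloneqq WX_j$. With signs and products taken entrywise, define
\[
 g_0\coloneqq\sgn X_1,\qquad g_j\coloneqq\sgn Y_j\cdot\sgn X_{j+1}\quad(0<j<r),\qquad g_r\coloneqq\sgn Y_r.
\]
Then $\Phi\coloneqq\ip{e_0}{U_ge_0}=N^{-1}\mathbf1^\top V_r\cdots V_1\mathbf1$, where the matrices $V_j\coloneqq\diag(\sgn Y_j)\,W\diag(\sgn X_j)$ are independent. The arcsine formula for Gaussian signs gives
\[
 \mathbb E(V_j)_{xy}=\tfrac2\pi W_{xy}\arcsin W_{xy}\geq\tfrac2\pi W_{xy}^2.
\]
The matrix $(W_{xy}^2)$ is doubly stochastic, so $\mathbb E\Phi\geq(2/\pi)^r=2\theta$. Since $\Phi\leq1$, it follows that $\Pr[\Phi\geq\theta]\geq\theta$.

Draw $g$ conditioned on $\Phi\geq\theta$, and independently draw $z$ uniformly. Set $f_j\coloneqq g_j$ for $j<r$, and $f_r(x)\coloneqq(-1)^{z\cdot x}g_r(x)$. Then $\ip{e_z}{U_fe_0}=\Phi$, which proves (1).

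\emph{The probability of a partial assignment.} Fix index sets $I_0,\ldots,I_r$ of total size $d\leq q$, and signs $b_j\in\{\pm1\}^{I_j}$. We claim that, before conditioning on $\Phi\geq\theta$,
\begin{equation}\label{eq:subcube}
 \Pr\bigl[g_j|_{I_j}=b_j\text{ for all }j\bigr]\leq4\cdot2^{-d}.
\end{equation}
Define functions $u_j$ on $\{\pm1\}^{I_j}$ by $u_0(s)\coloneqq2^{\abs{I_0}}\mathbf1[s=b_0]$ and
\[
 u_j(s)\coloneqq\mathbb E\bigl[u_{j-1}(\sgn X_j|_{I_{j-1}})\bigm|\sgn Y_j|_{I_j}=b_j\cdot s\bigr],\qquad1\leq j\leq r.
\]
Each sign pattern of $Y_j|_{I_j}$ has probability $2^{-\abs{I_j}}$, and the $X_j$ are independent. Induction on $j<r$ therefore gives
\[
 \Pr\bigl[g_i|_{I_i}=b_i\text{ for all }i\leq j\bigm|X_{j+1}\bigr]=2^{-\abs{I_0}-\cdots-\abs{I_j}}\,u_j(\sgn X_{j+1}|_{I_j}).
\]
One more step shows that the probability in \eqref{eq:subcube} equals $2^{-d}u_r(\mathbf1)$.

Let $p_j\coloneqq1+\rho^{-2j}/q$, and take norms of $u_j$ under the uniform measure. The cross-covariance of $Y_j|_{I_j}$ and $X_j|_{I_{j-1}}$ is a submatrix of $W_{I,I}$ with $I=I_{j-1}\cup I_j$. By \eqref{eq:uncertainty}, its norm is at most $\rho$. Conditioning only on the signs of $Y_j|_{I_j}$ cannot increase an $L^p$-norm, and multiplication by $b_j$ preserves the uniform measure. So \eqref{eq:nelson} gives $\norm{u_j}_{L^{p_j}}\leq\norm{u_{j-1}}_{L^{p_{j-1}}}$, and hence
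\[
 \norm{u_r}_{L^{p_r}}\leq\norm{u_0}_{L^{1+1/q}}=2^{\abs{I_0}/(q+1)}\leq2.
\]
Our choice of $r$ gives $\rho^{-2r}\geq N^2$, so $p_r\geq q$. Thus $u_r(\mathbf1)\leq2^{\abs{I_r}/p_r}\norm{u_r}_{L^{p_r}}\leq4$, which proves \eqref{eq:subcube}.

\emph{Finding the label.} By averaging, we may assume that the algorithm is a deterministic decision tree that never reads an entry twice. A leaf $\lambda$ at depth $d_\lambda\leq q$ fixes that many entries of $f$, and $\sum_\lambda2^{-d_\lambda}=1$. For each fixed $z$, reaching $\lambda$ is a partial assignment to $g$. By \eqref{eq:subcube}, it has probability at most $(4/\theta)2^{-d_\lambda}$ after conditioning on $\Phi\geq\theta$. Each leaf lists at most $q$ labels, so
\[
 \Pr[z\text{ is listed}]\leq\frac1N\sum_\lambda q\cdot\frac4\theta\,2^{-d_\lambda}=\frac{4q}{\theta N}.\qedhere
\]
\end{proof}

\end{document}
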